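# The Critical Depth for Pruning Neural Networks with Dependent Weights: Cauchy Errors, a Lévy Limit and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an infinitely wide neural network whose nodes carry random variances governed by a Lévy measure. Removing the nodes of variance at most $\epsilon$ leaves a finite network, and at fixed depth the resulting error vanishes with $\epsilon$. We determine how deep the network can be for this to remain true. Let $L$ be the depth and $\delta$ the mean variance removed per layer. We treat bias-free networks with ReLU-type activations, and a class of Lévy measures that includes the horseshoe and generalised BFRY models. The ratio of the pruned to the unpruned output tends to one if and only if $L\sqrt\delta\to0$. Below this threshold, the relative error is asymptotically Cauchy, with scale proportional to $L\sqrt\delta$. At the threshold, the log-ratio converges to a marginal of a symmetric Lévy process, and above it the log-ratio is Gaussian. The mean-square error misses this transition, as it stays small until $L$ is of order $1/\delta$. We also find the exact asymptotic probability that pruning changes the sign of an output, and show that one random scalar repairs the pruned network at any polynomial depth.

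## 1 Introduction

A feedforward network with iid Gaussian weights converges to a Gaussian process (GP) as its widths grow (Neal, 1996), and no single node matters in the limit. Lee et al. (2023) obtained a different limit by giving each hidden node a random variance, shared by its outgoing weights. The large variances of a layer converge to a Poisson process with some mean measure $\rho$, and the network converges to a mixture of Gaussian processes (MoGP). Such a network can be compressed: keeping only the nodes whose variance exceeds $\epsilon$ gives a finite network, whose output approaches the original one as $\epsilon\to0$.

This guarantee deteriorates quickly with the depth $L$. Suppose that $\rho$ has a finite mean and that $\rho((x,\infty))$ behaves like $x^{-\alpha}$ near zero. For ReLU networks without bias, Lee et al. (2023, Section 4.5) bound the mean-square pruning error by $2^L\epsilon^{1-\alpha-o(1)}$ times the output variance. The bound is informative only when $L=O(\log(1/\epsilon))$, and it does not cover the horseshoe model. To our knowledge, neither a better dependence on the depth nor a lower bound is available for these models.

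The aim of this article is to find the depth at which pruning fails, and to describe how it fails. The answer is expressed through

$$\delta=\int_{(0,\epsilon]}x\,\rho(dx),\qquad \eta=\sqrt\delta .$$

Let $R$ be the ratio of the pruned to the unpruned output. As $\epsilon\to0$ and $L\to\infty$, we prove the following.

- The critical depth is $1/\eta$: we have $R\to1$ in probability if and only if $L\eta\to0$ (see Corollary 5).
- Below this depth, $(R-1)/(L\eta)$ has a Cauchy limit. At this depth, $\log|R|$ has an infinitely divisible limit. At larger polynomial depths, it has Gaussian fluctuations (see Theorem 4).
- The normalised mean-square error, when defined, vanishes if and only if $L\eta^2\to0$. It can therefore vanish while the typical output is wrong by an unbounded factor (see Proposition 6).
- Pruning changes the sign of an output with probability of order $\eta\min(L,\log(1/\eta))$, and we identify the constants (see Theorem 7).
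- At polynomial depths, $R$ is asymptotically the same for all inputs and outputs (see Theorem 8).

The square root comes from a symmetry. While it is small, the angle between the pruned and unpruned features evolves approximately as $\theta^2\mapsto A^2\theta^2+\delta B$, with random coefficients $A$ and $B$. Rotation invariance forces $\mathbf E[A]=1$ for every Lévy measure and activation that we consider. Each layer adds an amount of order $\eta$ to the mean angle. Later layers preserve this mean while concentrating it on rare events, so a macroscopic discrepancy appears about once every $1/\eta$ layers.

**Some illustrative examples.** Table 1 translates the results into the mean number $N$ of nodes that must be kept in each layer. Details are in Section 6.

| Model | Mean-square error vanishes iff | $R\to1$ iff |
|---|---|---|
| Horseshoe | (infinite variance) | $N\gg L^2$ |
| Regularised horseshoe | $N\gg L$ | $N\gg L^2$ |
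| Generalised BFRY, index $\alpha$, finite mean | $N\gg L^{\alpha/(1-\alpha)}$ | $N\gg L^{2\alpha/(1-\alpha)}$ |

*Table 1: Nodes needed per layer at depth $L$.*

**Organisation of the article.** Section 2 collects the tools we use, and Section 3 defines the model. Sections 4 and 5 treat one input and several inputs. Section 6 gives examples, and Section 7 discusses related work. The appendices contain the supporting lemmas and the remaining proofs.

**Notations.** We write $\|\cdot\|$ for the norm of $\ell^2$ and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The symbols $\overset{d}{\to}$ and $\overset{pr}{\to}$ denote convergence in distribution and in probability. The variable $\mathcal C$ is standard Cauchy. Constants $C$ may change between lines, and never depend on $\epsilon$, the depth or an angle. Limits are taken along an arbitrary sequence $\epsilon\to0$, with $L=L(\epsilon)$.

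## 2 Background Material

**Log-polar coordinates.** For nonzero $u,v\in\ell^2$, let $v^\perp$ be the component of $v$ orthogonal to $u$. Define the complex numbers

$$D(u,v)=\log\frac{\|v\|}{\|u\|}+i\angle(u,v),\qquad \omega(u,v)=\frac{\langle u,v\rangle}{\|u\|^2}+i\frac{\|v^\perp\|}{\|u\|},$$

and set $\omega(u,0)=0$. Then

$$D(u,u+v)=\log(1+\omega(u,v)),\quad |\omega(u,v)|=\frac{\|v\|}{\|u\|},\quad |\omega(u,v)-\omega(u,v')|\le\frac{\|v-v'\|}{\|u\|}.\tag{1}$$

The modulus $|D|$ is the geodesic distance on the product of the line and the unit sphere. Hence, with $(v_t)$ any Lipschitz path avoiding zero,

$$|D(u,v)-D(u,v')|\le|D(v,v')|,\qquad |D(v_s,v_t)|\le\int_s^t\frac{\|\dot v_r\|}{\|v_r\|}\,dr.\tag{2}$$

**Schoenberg's theorem** (Schoenberg, 1942). Let $f:[0,\pi]\to\mathbb R$ be continuous. If $f(\angle(\mathbf x,\mathbf x'))$ is a positive semi-definite kernel on spheres of every dimension, then $f(\theta)=\sum_{n\ge0}p_n\cos^n\theta$, with $p_n\ge0$ and $\sum_np_n<\infty$.

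**Renewal theorem** (Feller, 1971, Chapter XI). Let $\nu$ be a non-arithmetic probability measure on $\mathbb R$ with mean $\gamma\in(0,\infty)$. If $z$ is continuous and decays exponentially at $\pm\infty$, then $\sum_{n\ge0}(\nu^{*n}*z)(y)\to\gamma^{-1}\int z$ as $y\to\infty$.

**Martingales** (Hall and Heyde, 1980, Chapters 2 and 3). For martingale differences $d_l$ with conditional variances $v_l$, Rosenthal's inequality gives $\mathbf E(\sum d_l)^4\le C\{\mathbf E(\sum v_l)^2+\sum\mathbf Ed_l^4\}$. For an array of such differences, $\sum v_l\overset{pr}{\to}\sigma^2$ and $\sum\mathbf Ed_l^4\to0$ imply $\sum d_l\overset{d}{\to}\mathcal N(0,\sigma^2)$.

## 3 Statistical Model

### 3.1 Feedforward Neural Network and Its Pruned Version

Let $\rho$ be an infinite measure on $(0,\infty)$ with $\int\min(1,x)\rho(dx)<\infty$. For each hidden layer $l$, let $\lambda^{(l)}_1\ge\lambda^{(l)}_2\ge\cdots$ be the points of a Poisson process with mean measure $\rho$. Let the $V^{(l)}_{jk}$ be $\mathcal N(0,\sigma_v^2)$. These processes and variables are all independent.

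For an input $\mathbf x\in\mathbb R^{d_{\rm in}}\setminus\{0\}$, put $Z_k^{(1)}=Z_k^{*(1)}=d_{\rm in}^{-1/2}\sum_jV^{(1)}_{jk}x_j$. For $l=1,\dots,L$, define

$$\begin{aligned}
H_j^{(l)}&=\sqrt{\lambda_j^{(l)}}\,\phi(Z_j^{(l)}),& Z_k^{(l+1)}&=\sum_jV_{jk}^{(l+1)}H_j^{(l)},\\
H_j^{*(l)}&=\sqrt{\lambda_j^{(l)}}\,\mathbf 1_{\{\lambda_j^{(l)}>\epsilon\}}\,\phi(Z_j^{*(l)}),& Z_k^{*(l+1)}&=\sum_jV_{jk}^{(l+1)}H_j^{*(l)}.
\end{aligned}\tag{3}$$

For Lipschitz $\phi$, induction shows that the feature vectors $H^{(l)}$ and $H^{*(l)}$ lie in $\ell^2$, so the series converge almost surely. We study

$$R_k(\mathbf x)=Z_k^{*(L+1)}(\mathbf x)\big/Z_k^{(L+1)}(\mathbf x),\qquad R=R_1(\mathbf x).$$

As in the pruning results of Lee et al. (2023), the widths have been sent to infinity first.

**Proposition 1 (Infinite-width limit).** *Fix $L$, a Lipschitz $\phi$, and $\epsilon$ with $\rho(\{\epsilon\})=0$. Replace the Poisson points of layer $l$ by $p_l$ iid nonnegative variances whose sum converges in distribution to $\sum_j\lambda_j^{(l)}$. As $\min_lp_l\to\infty$, the pruned and unpruned outputs converge jointly, in finite-dimensional distributions, to those of (3).*

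### 3.2 Asymptotic Assumptions

The following assumptions are in force from now on.

- **(B1)** The activation is positive homogeneous and not linear. That is, $\phi(z)=z\phi'(z)$, where $\phi'$ takes two different constant values on the two half-lines.
- **(B2)** $\int_1^\infty x^\tau\rho(dx)<\infty$ for some $\tau\in(0,1]$.
- **(B3)** $\delta/\epsilon\to\infty$ as $\epsilon\to0$.

Assumption (B1) covers the ReLU and the leaky ReLU. Assumption (B3) says that the removed variance is spread over many nodes. Rescaling $\phi$ or $\sigma_v$ multiplies both networks by the same factor. We therefore take $\sigma_v=1$ and $\mathbf E\phi(g)^2=1$ for standard normal $g$, which gives $\phi'^2\le2$.

### 3.3 Recursion over the Layers

Let $(\lambda_j)$ be the variances of one layer, and let $g_j,h_j$ be independent standard normals. Put $g_j^t=g_j\cos t+h_j\sin t$ and $h_j^t=-g_j\sin t+h_j\cos t$, and define

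$$U_t=\big(\sqrt{\lambda_j}\,\phi(g_j^t)\big)_j,\qquad \dot U_t=\big(\sqrt{\lambda_j}\,\phi'(g_j^t)h_j^t\big)_j .$$

The path $(U_t)$ is stationary and almost surely Lipschitz in $\ell^2$, with derivative $\dot U_t$ for almost every $t$. Let $P$ be the projection on the coordinates with $\lambda_j>\epsilon$, and let $Q=I-P$.

Write $D(H^{(l)},H^{*(l)})=Y_l+i\theta_l$ while $H^{*(l)}\ne0$, with $Y_0=\theta_0=0$. Given the first $l$ hidden layers, the normalised pre-activations of the two networks in the next layer are distributed as $(g_j,g_j^{\theta_l})_j$. By homogeneity, $Y_{l+1}-Y_l+i\theta_{l+1}$ has the conditional law of $D(U_0,PU_{\theta_l})$. Likewise,

$$R\overset{d}{=}e^{Y_L}(\cos\theta_L+\mathcal C\sin\theta_L),\tag{4}$$

with $\mathcal C$ independent of $(Y_L,\theta_L)$.

A pruned ReLU layer can vanish, so we remove a rare event. Set

$$m=\inf_t\|U_t\|,\qquad \Gamma^2=2\sum_{\lambda_j\le\epsilon}\lambda_j(g_j^2+h_j^2),\qquad \mathcal G=\{\Gamma\le m/2\},$$

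and note that $\sup_t\|QU_t\|\le\Gamma$. Let $\zeta_\theta=D(U_0,U_\theta)$. Let $\zeta_\theta^\epsilon$ equal $D(U_0,PU_\theta)$ on $\mathcal G$, and $\zeta_\theta$ otherwise.

The *pruned chain* starts from $Y_0=0$ and a given $\theta_0\in[0,\pi]$. It draws $Y_{l+1}-Y_l+i\theta_{l+1}$ from the law of $\zeta^\epsilon_{\theta_l}$. Lemma 9 shows that $\Pr(\mathcal G^c)=O(\eta^k)$ for every $k$. This gives the following coupling.

> **(C)** From any layer at which the pruned features are nonzero, the next $n$ steps of the network agree with the pruned chain, except with probability $O(n\eta^k)$ for every $k$.

The *unpruned chain* uses $\zeta$ in place of $\zeta^\epsilon$. It has the law of $D(H^{(l)}(\mathbf x),H^{(l)}(\mathbf x'))$ for two unit inputs at angle $\theta_0$.

### 3.4 The Limiting Constants

Define real random variables $G,A,B$ by

$$w=\omega(U_0,\dot U_0)=G+iA,\qquad B=\|U_0\|^{-2}.$$

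With $(A_n,B_n)$ iid copies of $(A,B)$, put

$$X^2=\sum_{n\ge1}A_1^2\cdots A_{n-1}^2B_n,\qquad b(x)=\mathbf E\Big[\sqrt{A^2x^2+B}-Ax\Big],$$

$$c=\mathbf E[b(X)],\qquad \gamma=\mathbf E[A\log A],\qquad q=1+\tau/2.$$

**Proposition 2 (Isotropy).** *For all $\xi\ge0$, $\mathbf Ee^{i\xi w}=e^{-\xi}$. The variable $A$ has no atoms, and $\mathbf EA=1$. The function $b$ is bounded and 1-Lipschitz on $[0,\infty)$, $X$ is finite almost surely, and $c,\gamma\in(0,\infty)$.*

**Proposition 3 (The critical Lévy process).** *In the unpruned chain started at $\theta$, $Y_l$ converges almost surely to a symmetric variable $J_\theta$. For each $\xi\in\mathbb R$, the function $f_\xi(\theta)=\mathbf E\cos(\xi J_\theta)$ is Lipschitz on $[0,\pi]$, and the limit*

$$\Psi(\xi)=\lim_{\theta\to0}\frac{1-f_\xi(\theta)}{\theta}$$

*exists. There is a symmetric Lévy process $(\mathcal Y_s)$ with $\mathbf Ee^{i\xi\mathcal Y_s}=e^{-s\Psi(\xi)}$.*

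## 4 Infinite-Depth Limit for a Single Input

### 4.1 Statement of the Main Theorem

We call the depth *polynomial* if $L=O(\eta^{-k})$ for some $k$.

**Theorem 4 (Single input case).** *Assume (B1–B3), and let $\epsilon\to0$ and $L\to\infty$.*

*(i) If $L\eta\to0$, then*
$$\frac{R-1}{cL\eta}\overset{d}{\to}\mathcal C.$$

*(ii) If $L\eta\to t\in(0,\infty)$, then $R\overset{d}{\to}\exp(\mathcal Y_{ct})$. Moreover $\Psi(\xi)\sim|\xi|$ as $|\xi|\to\infty$, so the limit has a density.*

*(iii) If $L\eta\to\infty$ and the depth is polynomial, then*
$$\frac{\log|R|-L\mu_\epsilon}{\sqrt{cL\eta}}\overset{d}{\to}\mathcal N(0,\operatorname{Var}\mathcal Y_1),$$
*where $0<\operatorname{Var}\mathcal Y_1<\infty$ and the constants $\mu_\epsilon$ satisfy $\mu_\epsilon\sim-\frac12\mathbf E[B]\,\eta^2$.*

**Corollary 5 (Critical depth).** *For arbitrary depths $L=L(\epsilon)$, the following are equivalent: (a) $L\eta\to0$; (b) $R\overset{pr}{\to}1$; (c) $\kappa_\epsilon R\overset{pr}{\to}1$ for some deterministic constants $\kappa_\epsilon$.*

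When $\eta^{-1}\ll L\ll\eta^{-3}$, the drift in (iii) is negligible. Removing nodes then amplifies the output by an unbounded factor with probability tending to one half.

### 4.2 Proof of Theorem 4

By (C), we may work with the pruned chain. By (4) and Lemma 13(iii),

$$R\overset{d}{=}e^{Y_L}(1+O_{pr}(\eta)),\tag{5}$$

so it suffices to study $Y_L$.

Call functions $\Delta_\epsilon$ on $[0,\pi]$ *negligible* if they are uniformly bounded and $\Delta_\epsilon(\eta x)\to0$ locally uniformly in $x\ge0$. For $\xi\in\mathbb R$, $s\ge0$ and $f:[0,\pi]\to[-1,1]$, put $F(z)=e^{i\xi\operatorname{Re}z}f(\operatorname{Im}z)$ and

$$\Delta(\theta)=L\{\mathbf EF(\zeta^\epsilon_\theta)-f(\theta)\}+s\,b(\theta/\eta)f(\theta).\tag{6}$$

Lemma 14 states that, for fixed $s$ and $\theta_0=O(L\eta)$,

$$\frac1L\sum_{l<L}\mathbf E|\Delta(\theta_l)|\to0\quad\Longrightarrow\quad \mathbf E[e^{i\xi Y_L}f(\theta_L)]-e^{-cs}f(\theta_0)\to0.\tag{7}$$

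By Lemma 13(i), negligible functions satisfy the condition on the left.

**Part (i).** Fix $s>0$, and take $\xi=s/(L\eta)\to\infty$ and $f(\theta)=e^{-\xi\theta}$. Then $F(z)=e^{i\xi z}$, which is bounded by one and $\xi$-Lipschitz on the upper half-plane. Proposition 2 gives $f(\theta)=\mathbf Ee^{i\xi\theta w}$. Hence $\Delta=\Delta_1+\Delta_2$, where

$$\Delta_1(\theta)=L\,\mathbf E[e^{i\xi\zeta_\theta}-e^{i\xi\theta w}],\qquad \Delta_2(\theta)=L\,\mathbf E[e^{i\xi\zeta^\epsilon_\theta}-e^{i\xi\zeta_\theta}]+s\,b(\theta/\eta)e^{-\xi\theta}.$$

By Lemma 11(i), $\Delta_2$ is bounded. At $\theta=\eta x$, Lemma 11(ii) and $\xi\eta=s/L$ show that its first term tends to $-s\,b(x)$, locally uniformly. Its second term tends to $s\,b(x)$, so $\Delta_2$ is negligible.

Take $\beta$ from Lemma 10(ii), and choose $r\in(1/(1+\beta),1)$. Then

$$|\Delta_1(\theta)|\le L\min(2,C\xi\theta^{1+\beta})\le CL\xi^r\theta^{r(1+\beta)}.$$

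Lemma 12(iii), with $\theta_0=0$, gives $L^{-1}\sum_{l<L}\mathbf E|\Delta_1(\theta_l)|\le C\xi^rL\eta=Cs\xi^{r-1}\to0$. So (7) applies. Since $f(\theta_L)\overset{pr}{\to}1$, we obtain $\mathbf Ee^{isY_L/(L\eta)}\to e^{-cs}$. Negative $s$ follows by conjugation, and (5) proves (i).

**Part (ii).** Fix $\xi$, and take $f=f_\xi$ and $s=t\Psi(\xi)$. The Markov property of the unpruned chain gives $f(\theta)=\mathbf EF(\zeta_\theta)$. By Proposition 3, $F$ is Lipschitz, and

$$F(z)=1+i\xi\operatorname{Re}z-\Psi(\xi)\operatorname{Im}z+o(|z|)\quad\text{as }z\to0.$$

Lemma 11 therefore shows that $\Delta$ is negligible. Any sequence of initial angles is $O(L\eta)$ in this regime, so (7) yields

$$\sup_{\theta_0\in[0,\pi]}\Big|\mathbf E_{\theta_0}e^{i\xi Y_L}-f_\xi(\theta_0)e^{-ct\Psi(\xi)}\Big|\to0.\tag{8}$$

Taking $\theta_0=0$ proves the convergence.

Now let $\xi_n\to\infty$. By (8) with $t=1/\xi_n$, we can choose $\epsilon_n\to0$ such that $L_n=\lceil1/(\xi_n\eta_n)\rceil\ge n$ and

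$$\big|\mathbf E_0e^{i\xi_nY_{L_n}}-e^{-c\Psi(\xi_n)/\xi_n}\big|\le1/n.$$

Here $L_n\eta_n\to0$ and $\xi_nL_n\eta_n\to1$. By part (i), the expectation tends to $e^{-c}$. Hence $\Psi(\xi_n)/\xi_n\to1$.

**Part (iii).** We allow an arbitrary $\theta_0$. The event $\mathcal G$ is invariant under shifts of $t$, and $\mathbf E\operatorname{Re}\zeta_\theta=0$. Hence

$$\mu_\epsilon:=\mathbf E\operatorname{Re}\zeta_\theta^\epsilon=\tfrac12\mathbf E\big[\log(1-B\|QU_0\|^2);\,\mathcal G\big]$$

does not depend on $\theta$. Lemma 9 gives $\mu_\epsilon\sim-\frac12\mathbf E[B]\eta^2$. Thus $\tilde Y_l=Y_l-l\mu_\epsilon$ is a martingale.

By Lemma 9(i), $\log\|U_0\|$ has all moments. Fix $p\in(1,q)$. Hölder's inequality and Lemma 10(i) give $\mathbf E|\operatorname{Re}\zeta_\theta|^k\le C\|\zeta_\theta\|_q^p\le C\theta^p$ for $k=2,4$. With Lemma 11(i), we get

$$\mathbf E\big[|\tilde Y_{l+1}-\tilde Y_l|^k\,\big|\,\theta_l\big]\le C(\theta_l^p+\eta^2),\qquad k=2,4.$$

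Let $n=\lceil1/\eta\rceil$ and $S=\sum_{l<n}(\theta_l^p+\eta^2)$. Lemma 12(iii) gives $\sup_{\theta_0}\mathbf ES\le C$. Expanding the square and using the Markov property gives $\sup_{\theta_0}\mathbf ES^2\le2C^2$. By Rosenthal's inequality, $\mathbf E\tilde Y_n^4$ is bounded, uniformly in $\epsilon$ and $\theta_0$.

Since $n\mu_\epsilon\to0$, (8) now implies that $\mathbf E_{\theta_0}\tilde Y_n^2\to c\operatorname{Var}\mathcal Y_1<\infty$ whenever $\epsilon,\theta_0\to0$. This variance is positive by (ii).

Split the layers into $\lfloor L/n\rfloor\sim L\eta$ blocks of length $n$. By Lemma 12(ii), $\sup_{j\ge1}\mathbf E\theta_{jn}^{1/2}\to0$. So the conditional variances of the block increments after the first converge to $c\operatorname{Var}\mathcal Y_1$ in $L^1$, uniformly over the blocks. Their fourth moments are bounded. The first block and the final incomplete block have bounded variance. The martingale central limit theorem completes the proof. ∎

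### 4.3 Mean-Square Error

**Proposition 6 (Mean-square threshold).** *If $M=\int x\rho(dx)<\infty$, then for all $L$ and $\epsilon$,*

$$\Big(1-(1-\delta/M)^{L/2}\Big)^2\le\frac{\mathbf E\big(Z_1^{(L+1)}-Z_1^{*(L+1)}\big)^2}{\mathbf E\big(Z_1^{(L+1)}\big)^2}\le1-(1-\delta/M)^L.$$

*In particular, this quotient tends to zero if and only if $L\delta\to0$.*

The upper bound is at most $L\delta/M$, so the factor $2^L$ in the earlier bound can be replaced by $L$. However, when $\delta^{-1/2}\ll L\ll\delta^{-1}$, the quotient vanishes although $|\log|R||\overset{pr}{\to}\infty$. Second moments do not describe typical networks in this range.

### 4.4 Direction and Sign of the Outputs

The failure in Corollary 5 concerns the length of the feature vector. Its direction is stable at every depth, provided that the pruned features have not vanished.

**Theorem 7 (Direction and sign).** *Let $\epsilon\to0$ and $L\to\infty$ at any relative speed. Conditionally on $H^{*(L)}\ne0$,*

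$$\frac{\angle(H^{(L)},H^{*(L)})}{\eta}\overset{d}{\to}X,\qquad \Pr(R<0)\sim\frac c\pi\,\eta\,\min\Big(L,\frac{\log(1/\eta)}{\gamma}\Big).$$

At polynomial depth, the conditioning event has probability $1-O(\eta^k)$ for every $k$, by (C).

## 5 Infinite-Depth Limit for Multiple Inputs

At large depth, the feature vectors of different inputs become parallel (Lemma 12(ii)). The network still depends on its input through their relative lengths (Proposition 3). Pruning preserves this dependence far beyond the critical depth.

**Theorem 8 (Multi-input case).** *Let $\epsilon\to0$ with polynomial depth. For any fixed nonzero inputs $\mathbf x,\mathbf x'$ and output indices $k,k'$,*

$$R_{k'}(\mathbf x')/R_k(\mathbf x)\overset{pr}{\to}1.$$

One evaluation of the unpruned network therefore suffices for calibration. After division by $R_1(\mathbf x)$, the pruned network has vanishing relative error on any fixed finite set of inputs and outputs. By Corollary 5, no deterministic factor can do this at or beyond the critical depth.

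## 6 Examples

### 6.1 Horseshoe and Generalised BFRY Models

Let $N=\rho((\epsilon,\infty))$ be the mean number of nodes kept per layer. Suppose that $N\sim c_1\epsilon^{-\alpha}$ with $\alpha\in(0,1)$. Integration by parts gives

$$\delta\sim\frac{\alpha}{1-\alpha}\,\epsilon N\sim\frac\alpha{1-\alpha}\,c_1^{1/\alpha}N^{1-1/\alpha}.$$

Thus (B3) holds, and $L\eta\to0$ is equivalent to $N\gg L^{2\alpha/(1-\alpha)}$.

The horseshoe and regularised horseshoe measures have $\alpha=1/2$, and the generalised BFRY model allows any $\alpha\in(0,1)$ (Lee et al., 2023). All three satisfy (B2), which gives Table 1. For the value $\alpha=0.8$ used in experiments in that article, the condition at initialisation is $N\gg L^8$.

### 6.2 Beta Model

Assumption (B3) cannot simply be dropped. Let $\rho(dx)=\beta_1x^{-1}(1-x)^{\beta_2-1}dx$ on $(0,1)$, so that $\delta\sim\beta_1\epsilon$. With the ReLU, each pruned layer vanishes with probability $e^{-N/2}\asymp\epsilon^{\beta_1/2}$, given that the previous one has not. If $\beta_1<1$, there are therefore depths with $L\eta\to0$ and $\Pr(R=0)\to1$.

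## 7 Discussion and Further Directions

**Pruning in the GP regime.** Koyuncu (2026) studies magnitude pruning of individual weights in wide networks of fixed depth. There the correlation between the pruned and unpruned networks follows a deterministic recursion. The effects found here rely on the randomness of $A$, which survives the infinite-width limit in the MoGP regime.

**Deep networks of finite width.** Hanin and Nica (2020) prove log-normal limits for norms when depth and width grow together. Jakub and Nica (2024) analyse the angle between two inputs in finite-width ReLU networks, and predict its exponential decay from expansions in the inverse width. Our unpruned chain is the MoGP counterpart of their angle process. Neither work considers a perturbation in every layer.

**Random affine recursions.** The variable $X^2$ is a perpetuity of the kind studied by Kesten (1973) and Goldie (1991), and the proof of Proposition 3 borrows Goldie's implicit renewal method. Guivarc'h and Le Page (2008) prove stable limits for sums along affine recursions. Power-law separation of slightly different systems driven by common noise appears in Pikovsky (1992).

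Matching a small-scale affine recursion with an unperturbed nonlinear one is the idea behind the singularity found by Derrida and Hilhorst (1983) and proved by Genovese et al. (2017). The exponent in that problem depends on the disorder. Here Proposition 2 fixes it, through the classical link between Cauchy laws and the upper half-plane (see McCullagh, 1996).

**Limitations.** The results concern random networks before training, with the widths sent to infinity first. They do not cover biases, a positive location parameter in the limiting variance, or the beta model. We have no closed form for $c$ or $\Psi$.

# Appendices

**Organisation of the appendices.** Appendix A treats one layer and proves Proposition 2. Appendix B treats the two chains and proves Proposition 3. Neither uses Section 4.2, apart from its definitions. Appendix C contains the other proofs.

## A Estimates for One Layer

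**Lemma 9 (Moments).** *Let $\Lambda=\sum_j\lambda_j$. For every $k\ge1$:*

*(i) $\mathbf E\Lambda^\tau<\infty$ and $\mathbf Em^{-k}<\infty$;*

*(ii) $\mathbf E\Gamma^k=O(\eta^k)$, $\Pr(\mathcal G^c)=O(\eta^k)$ and $\|QU_0\|/\eta\overset{pr}{\to}1$;*

*(iii) $\mathbf E|w|^q<\infty$.*

**Proof.** (i) We have $\Lambda^\tau\le(\sum_{\lambda_j\le1}\lambda_j)^\tau+\sum_{\lambda_j>1}\lambda_j^\tau$, which is integrable by (B2).

Let $I$ be an interval of length $\pi/2$. Then $\inf_{t\in I}\|U_t\|^2\ge\sum_j\lambda_j\kappa_j$, where the marks $\kappa_j=\inf_{t\in I}\phi(g_j^t)^2$ are iid and not almost surely zero. We use Campbell's formula and the inequality $1-e^{-uv}\ge\frac12\min(1,u)\min(1,v)$. For some $c_0>0$, they give

$$-\log\mathbf Ee^{-s\sum_j\lambda_j\kappa_j}\ge c_0\int\min(1,sx)\rho(dx)=c_0\int_{1/s}^\infty\frac{\delta(y)}{y^2}\,dy,$$

where $\delta(y)$ is the removed variance at threshold $y$. By (B3), the right side divided by $\log s$ tends to infinity. The Laplace transform thus decays faster than any power, and all negative moments are finite. Four such intervals cover a period.

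(ii) Let $\kappa_j\ge0$ be any iid marks with all moments. The $k$th cumulant of $\delta^{-1}\sum_{\lambda_j\le\epsilon}\lambda_j\kappa_j$ is

$$\mathbf E[\kappa_1^k]\,\delta^{-k}\int_{(0,\epsilon]}x^k\rho(dx)\le\mathbf E[\kappa_1^k](\epsilon/\delta)^{k-1},$$

with equality for $k=1$. So this sum converges to $\mathbf E\kappa_1$ with all moments. This proves the first and third claims. The second follows from Markov's inequality applied to $(\Gamma/m)^k$.

(iii) Let $W=(\sum_j\lambda_j\phi'(g_j)^2)^{1/2}/\|U_0\|$. As $q\le2$, we have $\mathbf E[|w|^q\mid\lambda,g]\le W^q$. Given $\lambda$ and the signs of the $g_j$, the variable $W^{-2}$ is a convex combination of the $g_j^2$. Jensen's inequality gives $\mathbf E[W^r\mid\lambda]\le\mathbf E|g_1|^{-r}<\infty$ for $0<r<1$.

Also $W^q\le(2\Lambda)^{\tau/2}m^{-\tau}W^{1-\tau/2}$. For large $k$, the conditional Hölder inequality therefore yields

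$$\mathbf E[W^q\mid\lambda]\le C\Lambda^{\tau/2}\,\mathbf E[m^{-k\tau}\mid\lambda]^{1/k}.$$

Both factors are square integrable by (i). ∎

**Proof of Proposition 2.** The Gram matrix of $(U_0,\dot U_0)$ is

$$\Sigma=\sum_j\lambda_j\phi'(g_j)^2\begin{pmatrix}g_j^2&g_jh_j\\g_jh_j&h_j^2\end{pmatrix}.$$

Replacing $(g_j,h_j)$ by its negative fixes the $j$th matrix and flips the sign of $g_j$. So $\phi'(g_j)$ is independent of that matrix, and the law of $\Sigma$ is invariant under orthogonal conjugation.

Draw $(N_1,N_2)$ from $\mathcal N(0,\Sigma)$ given $\Sigma$. This vector is rotation invariant and nonzero, so $N_2/N_1$ is standard Cauchy. Given $\Sigma$, the same ratio has the law of $G+A\mathcal C$. Comparing characteristic functions gives $\mathbf Ee^{i\xi G-\xi A}=e^{-\xi}$. Lemma 9(iii) allows differentiation at $\xi=0$, which gives $\mathbf Ew=i$.

Given $(\lambda,g)$, $A^2$ is a nonzero positive semi-definite quadratic form in $h$, so it has no atoms. The strict form of Jensen's inequality gives $\gamma>0$ and $\mathbf EA^{1/2}<1$, and $\gamma<\infty$ by Lemma 9(iii). Hence $\mathbf EX^{1/2}\le\sum_n(\mathbf EA^{1/2})^{n-1}\mathbf EB^{1/4}<\infty$.

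Finally, $\sqrt{A^2x^2+B}-Ax$ lies in $(0,\sqrt B]$, and its derivative in $x$ lies in $[-A,0]$. The claims on $b$ and $c$ follow. ∎

**Lemma 10 (An unpruned layer).** *There is $\beta\in(0,q-1)$ such that, for $\theta,\theta'\in[0,\pi]$:*

*(i) $\|\zeta_\theta-\zeta_{\theta'}\|_q\le C|\theta-\theta'|$, and in particular $\|\zeta_\theta\|_q\le C\theta$;*

*(ii) $\mathbf E|\zeta_\theta-\theta w|\le C\theta^{1+\beta}$;*

*(iii) given $\operatorname{Im}\zeta_\theta$, the law of $\operatorname{Re}\zeta_\theta$ is symmetric;*

*(iv) $\mathbf E\operatorname{Im}\zeta_\theta<\theta$ if $\theta>0$.*

**Proof.** Part (i) follows from (2), stationarity, Minkowski's inequality and Lemma 9(iii). Part (iii) holds because $(U_0,U_\theta)$ is exchangeable.

(ii) For one coordinate, with $\varrho^2=g^2+h^2$,

$$\phi(g^\theta)-\phi(g)-\theta\phi'(g)h=\big(\phi'(g^\theta)-\phi'(g)\big)g^\theta+\phi'(g)(g^\theta-g-\theta h).$$

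The second term is at most $C\varrho\theta^2$ in absolute value. The first vanishes unless $g$ and $g^\theta$ have different signs. That event has probability $\theta/\pi$, is independent of $\varrho$, and forces $|g^\theta|\le\varrho\theta$. Hence $\mathcal E_\theta=U_\theta-U_0-\theta\dot U_0$ satisfies

$$\mathbf E\big[\|\mathcal E_\theta\|^2\mid\lambda\big]\le C\Lambda\theta^3.\tag{9}$$

By Lemma 9(i) and the Cauchy–Schwarz inequality, $\mathbf E(\|\mathcal E_\theta\|/m)^\tau\le C\theta^{3\tau/2}$. So, outside an event of probability at most $C\theta^{\tau/4}$, we have both $|w|\le\theta^{-1/4}$ and $\|\mathcal E_\theta\|\le\theta^{5/4}m$. When these bounds hold and $\theta$ is small, (1) gives $|\zeta_\theta-\theta w|\le C\theta^{5/4}$. On the exceptional event, we use (i) and Hölder's inequality. This proves (ii) with $\beta=\frac\tau4(1-\frac1q)$.

(iv) The spherical curve $U_t/\|U_t\|$ has speed $\operatorname{Im}\omega(U_t,\dot U_t)$, whose mean is one. Its length over $[0,\theta]$ thus has mean $\theta$. This length strictly exceeds $\operatorname{Im}\zeta_\theta$ unless the curve lies on a great circle.

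Almost surely, three of the functions $t\mapsto g_j^t$ change sign at three distinct points of $(0,\theta)$. By (B1), the corresponding coordinates of $U_t$ have kinks at distinct points, so they are linearly independent functions of $t$. The curve is therefore not contained in a two-dimensional subspace. ∎

**Lemma 11 (A pruned layer).**

*(i) For all $\theta$, $|\zeta_\theta^\epsilon-\zeta_\theta|\le1$ and $\|\zeta_\theta^\epsilon-\zeta_\theta\|_2\le C\eta$.*

*(ii) In $L^1$, locally uniformly in $x\ge0$,*
$$\zeta_{\eta x}/\eta\to xG+ixA,\qquad \zeta^\epsilon_{\eta x}/\eta\to xG+i\sqrt{A^2x^2+B}.$$

**Proof.** (i) On $\mathcal G$, (1) and (2) bound the difference by $|D(U_\theta,U_\theta-QU_\theta)|\le2\Gamma/m\le1$. Now apply Lemma 9.

(ii) The first limit is Lemma 10(ii). For the second, let $x_\epsilon\to x$ and $\theta=\eta x_\epsilon$. Since $P\to I$ strongly, (9) gives

$$v:=\frac{PU_\theta-U_0}{\eta}=\frac{P(U_\theta-U_0)-QU_0}{\eta}=x\dot U_0-\frac{QU_0}{\eta}+o_{pr}(1).$$

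The norm of $QU_0/\eta$ tends to one. Its inner products with $U_0$ and $\dot U_0$ tend to zero, because $|\langle QU_0,u\rangle|\le\|QU_0\|\|Qu\|$. Hence $\omega(U_0,v)\overset{pr}{\to}xG+i\sqrt{A^2x^2+B}$. By (1), $\zeta^\epsilon_\theta/\eta$ has the same limit in probability. It is bounded in $L^q$ by (i) and Lemma 10(i), so it converges in $L^1$. ∎

## B Some Limit Theorems on the Two Chains

Put $A_\theta=\operatorname{Im}\zeta_\theta/\theta$ for $\theta>0$, and $A_\theta=A$ for $\theta=0$. By Lemma 10, this family is continuous in probability on $[0,\pi]$ and bounded in $L^q$. So $\mathbf EA_\theta^p$, for $0<p<q$, and $\mathbf E[A_\theta\log A_\theta]$ are continuous in $\theta$. Let $r_p=\max_\theta\mathbf EA_\theta^p$.

**Lemma 12 (Moments of the angle).** *The following hold for the pruned chain, and for the unpruned chain with $\eta$ replaced by $0$. The constants may depend on $p$.*

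*(i) $r_p<1$ for $p\in(0,1)$, and $\log r_p\sim\gamma(p-1)$ as $p\to1$.*

*(ii) For $p\in(0,1)$, $\mathbf E[\theta_{l+1}^p\mid\theta_l]\le r_p\theta_l^p+C\eta^p$. Hence $\mathbf E\theta_l^p\le r_p^l\theta_0^p+C\eta^p$.*

*(iii) For $p>1$, $\sum_{l<L}\mathbf E\theta_l^p\le C(\theta_0+L\eta)$.*

**Proof.** (i) By Proposition 2 and Lemma 10(iv), $\mathbf EA_\theta\le1$, with equality only at $\theta=0$, where $A_\theta$ is not constant. Jensen's inequality and compactness give $r_p<1$. Uniformly in $\theta$,

$$\mathbf EA_\theta^p=\mathbf EA_\theta+(p-1)\mathbf E[A_\theta\log A_\theta]+O((p-1)^2).$$

The maximisers therefore tend to $0$ as $p\to1$, which gives $r_p\le1+(p-1)\gamma+o(|p-1|)$. The choice $\theta=0$ gives the reverse bound.

(ii) Use the subadditivity of $x^p$ and Lemma 11(i).

(iii) We may assume $p<q$. For $\Phi(\theta)=\theta-\kappa\theta^p$ with $\kappa>0$,

$$\Phi(\theta)-\mathbf E\Phi(\theta A_\theta)=\theta(1-\mathbf EA_\theta)+\kappa\theta^p(\mathbf EA_\theta^p-1).$$

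Since $\mathbf EA^p>1$, the factor $\mathbf EA_\theta^p-1$ is bounded below by a positive constant on some interval $[0,t_0]$. The first term is nonnegative, and is bounded below by a positive constant on $[t_0,\pi]$. For small $\kappa$, the right side is thus at least $c_0\theta^p$ on $[0,\pi]$ for some $c_0>0$, and $\Phi\ge0$. As $\Phi$ is Lipschitz, Lemma 11(i) gives

$$\mathbf E\Phi(\theta_{l+1})\le\mathbf E\Phi(\theta_l)-c_0\mathbf E\theta_l^p+C\eta.$$

Summing over $l$ proves the claim. ∎

**Lemma 13 (Averaging).** *Consider the pruned chain with $\epsilon\to0$, $L\to\infty$ and $\theta_0=O(L\eta)$. Then:*

*(i) $L^{-1}\sum_{l<L}\mathbf E|\Delta_\epsilon(\theta_l)|\to0$ for negligible functions $\Delta_\epsilon$;*

*(ii) $L^{-1}\sum_{l<L}b(\theta_l/\eta)\to c$ in $L^1$;*

*(iii) $\theta_L/\eta\overset{d}{\to}X$.*

**Proof.** Lemma 12(ii) gives

$$\mathbf E(\theta_l/\eta)^{1/2}\le C(1+r_{1/2}^l\sqrt L),\qquad\text{so}\qquad \frac1L\sum_{l<L}\Pr(\theta_l>K\eta)\le\frac C{\sqrt K}.\tag{10}$$

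This proves (i).

Consider the recursion $X_k=(A_k^2X_{k-1}^2+B_k)^{1/2}$, with the iid pairs of Section 3.4. It has a stationary solution with marginal law $X$. This solution is a function of an iid sequence, so it is ergodic. Two solutions with the same coefficients satisfy $|X_k-X_k'|\le A_1\cdots A_k|X_0-X_0'|\overset{pr}{\to}0$. Therefore, locally uniformly in the starting point $x$, we have $X_n\overset{d}{\to}X$ and

$$e_n(x):=\mathbf E_x\Big|\frac1n\sum_{k<n}b(X_k)-c\Big|\to0.$$

Fix $n$. By Lemma 11(ii) and induction, if the chain starts at $\eta x_\epsilon$ with $x_\epsilon\to x$, then $(\theta_k/\eta)_{k\le n}$ converges in law to $(X_k)_{k\le n}$ started at $x$. So the analogue $e_n^\epsilon$ of $e_n$ for the chain converges to $e_n$ locally uniformly. The Markov property gives

$$\mathbf E\Big|\frac1L\sum_{l<L}b(\theta_l/\eta)-c\Big|\le\frac1L\sum_{l<L}\mathbf Ee_n^\epsilon(\theta_l/\eta)+\frac{Cn}L.$$

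By (10), the upper limit is at most $\sup_{x\le K}e_n(x)+C/\sqrt K$. Letting $n\to\infty$ and then $K\to\infty$ proves (ii).

For (iii), (10) gives $\limsup\Pr(\theta_{L-n}>K\eta)\le C/\sqrt K$ for each fixed $n$. Apply the same convergence to the last $n$ steps, and let $n\to\infty$ and then $K\to\infty$. ∎

**Lemma 14 (Approximate eigenfunctions).** *Under the hypotheses of Lemma 13, implication (7) holds for each fixed $s\ge0$. Both $\xi$ and $f$ may depend on $\epsilon$.*

**Proof.** Write $b_l=b(\theta_l/\eta)$ and $S_l=\frac sL\sum_{k<l}b_k$, and put $M_l=e^{i\xi Y_l+S_l}f(\theta_l)$. The variables $S_l$, for $l\le L$, are uniformly bounded. By (6), the conditional mean of $M_{l+1}$ given the first $l$ steps is

$$e^{i\xi Y_l+S_l}\,e^{sb_l/L}\big\{(1-sb_l/L)f(\theta_l)+\Delta(\theta_l)/L\big\}.$$

Hence $|\mathbf EM_{l+1}-\mathbf EM_l|\le C\,\mathbf E|\Delta(\theta_l)|/L+C/L^2$, and so $\mathbf EM_L-f(\theta_0)\to0$. Finally, $S_L\to cs$ in $L^1$ by Lemma 13(ii). ∎

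**Proof of Proposition 3.** For the unpruned chain, Lemmas 10(i) and 12(ii) give

$$\sum_{l\ge n}\mathbf E|Y_{l+1}-Y_l|^{1/2}\le Cr_{1/2}^n.\tag{11}$$

So $J_\theta$ exists, and it is symmetric by Lemma 10(iii). Fix $\xi$ and write $f=f_\xi$. The functions $\theta\mapsto\mathbf E_\theta e^{i\xi Y_n}$ are continuous by Lemma 10(i). They converge uniformly to $f$ by (11), so $f$ is continuous. Telescoping, and using Lemmas 10(i), 10(iii) and 12(iii),

$$0\le1-f(\theta)\le\sum_l\mathbf E\big[1-\cos(\xi(Y_{l+1}-Y_l))\big]\le C|\xi|^q\sum_l\mathbf E\theta_l^q\le C|\xi|^q\theta.\tag{12}$$

*Lipschitz continuity.* For unit inputs $\mathbf x_1,\dots,\mathbf x_n$ of any dimension, and complex numbers $z_j$,

$$\sum_{j,k}z_j\bar z_kf(\angle(\mathbf x_j,\mathbf x_k))=\lim_{l\to\infty}\mathbf E\Big|\sum_jz_j\|H^{(l)}(\mathbf x_j)\|^{i\xi}\Big|^2\ge0.$$

By Schoenberg's theorem, $f(\theta)=\Pi(\cos\theta)$ for a probability generating function $\Pi$. For $0<\theta\le\pi/2$, the convexity of $\Pi$ on $[0,1]$ and (12) give

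$$|f'(\theta)|=\Pi'(\cos\theta)\sin\theta\le\frac{1-f(\theta)}{1-\cos\theta}\sin\theta\le C.$$

The inequality $|\Pi'(-y)|\le\Pi'(y)$, for $y\in[0,1)$, extends the bound to $(0,\pi)$.

*Existence of $\Psi$.* Let $u=1-f$, extended by the constant $u(\pi)$ beyond $\pi$. The Markov property and Lemma 10(iii) give $f(\theta)=\mathbf E[\cos(\xi\operatorname{Re}\zeta_\theta)f(\operatorname{Im}\zeta_\theta)]$. Hence $|u(\theta)-\mathbf Eu(\operatorname{Im}\zeta_\theta)|\le C\theta^q$. Since $u$ is Lipschitz, Lemma 10(ii) yields

$$|u(\theta)-\mathbf Eu(A\theta)|\le C\theta^{1+\beta},\qquad \theta\le\pi.$$

Put $v(y)=e^yu(e^{-y})$ and $\nu(dy)=\mathbf E[A;\log A\in dy]$. By Proposition 2, $\nu$ is an atomless probability measure with mean $\gamma$. The function

$$z(y):=v(y)-(\nu*v)(y)=e^y\big\{u(e^{-y})-\mathbf Eu(Ae^{-y})\big\}$$

is continuous. It is $O(e^{-\beta y})$ at $+\infty$ and $O(e^y)$ at $-\infty$.

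By (12), $v$ is bounded, and it vanishes at $-\infty$. Since $\gamma>0$, the law of large numbers gives $\nu^{*n}*v\to0$ pointwise. Thus $v=\sum_n\nu^{*n}*z$, and the renewal theorem shows that $\Psi(\xi)=\lim_{y\to\infty}v(y)$ exists.

Finally, $e^{-s\Psi(\xi)}$ is the pointwise limit of the symmetric compound Poisson characteristic functions $\exp\{-s(1-f_\xi(\theta))/\theta\}$. It is continuous at $\xi=0$ by (12), so it is an infinitely divisible characteristic function. ∎

## C Proofs of the Remaining Theorems and Propositions

### C.1 Proof of Proposition 1

Order the nodes of each layer by decreasing variance, and pad the sequence with zeros. This does not change the law of the outputs. By Lee et al. (2023, Appendix B), the ordered variances converge in finite-dimensional distributions to the Poisson points. By the same appendix, the expected sum of the variances not exceeding $y$ converges to $\delta(y)$ whenever $\rho(\{y\})=0$. Since $\delta(y)\to0$ as $y\to0$, the ordered sequences converge in law in $\ell^1$.

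By Skorokhod's representation, we may take this convergence to be almost sure. The pruned sequences then converge too, because no limiting point equals $\epsilon$.

Use the same Gaussian weights in all the networks, and condition on the variances. Let $e_l$ be the mean-square difference between a finite-width pre-activation in layer $l$ and its limiting counterpart. Since $\phi$ is Lipschitz and $(\sqrt x-\sqrt y)^2\le|x-y|$,

$$e_{l+1}\le Ce_l\sum_j\lambda^{(l)}_{p_l,j}+C\,\mathbf E\big[\phi(Z_1^{(l)})^2\mid\lambda\big]\sum_j\big|\lambda^{(l)}_{p_l,j}-\lambda_j^{(l)}\big|.$$

As $e_1=0$, induction gives $e_{L+1}\to0$. The same argument applies to the pruned networks. ∎

### C.2 Proof of Corollary 5

By passing to subsequences, we may assume that $L$ is constant or tends to infinity, and that $L\eta\to t\in[0,\infty]$.

If $t=0$, then (b) follows from Theorem 4(i), or from Lemma 11(ii) when $L$ is constant. Clearly (b) implies (c). If $0<t<\infty$, then $\log|R|$ has a nondegenerate limit, so (c) fails.

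If $t=\infty$, condition on all but the last $n=\min(L,\lceil\eta^{-2}\rceil)$ hidden layers. If the pruned features have vanished, then $R=0$. Otherwise, use (C) and the central limit theorem of Section 4.2, which was proved for arbitrary initial angles. They show that the conditional probability that $\log|R|$ lies in an interval of length one tends to zero, uniformly over the interval and the conditioning. So (c) fails. ∎

### C.3 Proof of Proposition 6

Write $\phi(z)=a_1z+a_2|z|$, where $a_1^2+a_2^2=1$ by our normalisation. For a centred Gaussian pair $(Z,Z')$, the cross terms vanish by symmetry, so

$$\mathbf E[\phi(Z)\phi(Z')]=a_1^2\mathbf E[ZZ']+a_2^2\mathbf E|ZZ'|\ge\mathbf E[ZZ'].$$

Equality holds when $Z=Z'$. Let $v_l$, $v_l^*$ and $k_l$ be the two second moments and the mixed moment of $(Z_1^{(l)},Z_1^{*(l)})$. This pair is conditionally Gaussian, so

$$v_{l+1}=Mv_l,\qquad v^*_{l+1}=(M-\delta)v_l^*,\qquad k_{l+1}\ge(M-\delta)k_l.$$

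The three sequences agree at $l=1$, so $v_l^*\le k_l\le\sqrt{v_lv_l^*}$. Substituting in $v_{L+1}+v^*_{L+1}-2k_{L+1}$ gives both bounds. ∎

### C.4 Proof of Theorem 7

If $L>\lceil1/\eta\rceil$, condition on all but the last $\lceil1/\eta\rceil$ hidden layers, with nonzero pruned features. In either case, the coupling (C) fails with probability $O(\eta^2)$, and the pruned features stay nonzero when it succeeds. It therefore suffices to treat the pruned chain when $\theta_0=0$, and when $L=\lceil1/\eta\rceil$ with arbitrary $\theta_0$.

The first claim is then Lemma 13(iii). By (4), the sign changes with conditional probability $\theta_L/\pi$. With $n_\epsilon=\gamma^{-1}\log(1/\eta)$, it remains to prove

$$\mathbf E\theta_L\sim c\eta\min(L,n_\epsilon).\tag{13}$$

Fix $\kappa\in(0,1)$. For $n\le\min(L,2n_\epsilon)$ and $p\in(0,1)$, Lemma 12(ii) gives, in both cases,

$$\mathbf E\theta_{L-n}^p\le C\eta^p.\tag{14}$$

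**Short runs.** Start the chain at an angle at most $K\eta$, and let $n\to\infty$. Decompose its mean increment as

$$\mathbf E\operatorname{Im}\zeta^\epsilon_\theta-\theta=\mathbf E\operatorname{Im}(\zeta_\theta^\epsilon-\zeta_\theta)-\theta(1-\mathbf EA_\theta).$$

By Lemma 11, the first term is $\eta\{b(\theta/\eta)+\Delta_\epsilon(\theta)\}$ with $\Delta_\epsilon$ negligible. Lemma 13 gives

$$\mathbf E\theta_n=(c+o(1))n\eta-\sum_{l<n}\mathbf E\psi(\theta_l),\qquad \psi(\theta):=\theta(1-\mathbf EA_\theta),\tag{15}$$

uniformly over such starting points. By Lemma 10, $0\le\psi(\theta)\le C\theta^p$ for $1<p\le1+\beta$. In particular, $\mathbf E\theta_n\le(c+o(1))n\eta$.

For these $p$, Minkowski's inequality gives $\|\theta_{l+1}\|_p\le r_p^{1/p}\|\theta_l\|_p+C\eta$. As $r_p>1$, it follows that $\mathbf E\theta_l^p\le C\eta^pr_p^l$. By Lemma 12(i), we can choose $p$ with $(1-\kappa)\log r_p<\gamma(p-1)$. Then $\mathbf E\theta_l^p=o(\eta)$, uniformly for $l\le(1-\kappa)n_\epsilon$. So (15) gives $\mathbf E\theta_n\sim cn\eta$ whenever $n\le(1-\kappa)n_\epsilon$.

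**Lower bound.** Take $n=\min(L,\lfloor(1-\kappa)n_\epsilon\rfloor)$. By (14), $\theta_{L-n}\le K\eta$ with probability at least $1-C/\sqrt K$. The Markov property gives $\mathbf E\theta_L\ge(1-C/\sqrt K)(c+o(1))n\eta$. Let $K\to\infty$ and $\kappa\to0$.

**Upper bound.** Take $n=\min(L,\lfloor(1+\kappa)n_\epsilon\rfloor)$, and let $T$ be the first $l\ge L-n$ with $\theta_l\le K\eta$. The strong Markov property and (15) give

$$\mathbf E[\theta_L;T\le L]\le(c+o(1))n\eta.$$

Here runs of bounded length contribute only $O(\eta)=o(n\eta)$.

If $n=L$, then $\theta_0=0$ and $T=0$, and we are done. Otherwise, take $p\in(0,1)$. While $\theta_l>K\eta$, Lemma 12(ii) gives $\mathbf E[\theta_{l+1}^p\mid\theta_l]\le(r_p+CK^{-p})\theta_l^p$. With (14), this yields

$$\mathbf E[\theta_L;T>L]\le C\eta^p(r_p+CK^{-p})^n.$$

By Lemma 12(i), we can choose $p$ close to one, and then $K$ large, so that $(1+\kappa)\log(r_p+CK^{-p})<-\gamma(1-p)$. The right side is then $o(\eta)$. Letting $\kappa\to0$ proves (13). ∎

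### C.5 Proof of Theorem 8

By (4), (C) and Lemma 12(ii), $R_k(\mathbf x)=e^{Y_L(\mathbf x)}(1+o_{pr}(1))$, and likewise for $\mathbf x'$. Also $Y_l(\mathbf x')-Y_l(\mathbf x)=I_l^*-I_l$, where

$$I_l=\log\frac{\|H^{(l)}(\mathbf x')\|}{\|H^{(l)}(\mathbf x)\|},\qquad I^*_l=\log\frac{\|H^{*(l)}(\mathbf x')\|}{\|H^{*(l)}(\mathbf x)\|}.$$

For fixed $l$, this difference tends to zero in probability, by Corollary 5. By (11), $\mathbf E|I_L-I_n|^{1/2}\le Cr_{1/2}^n$ for $L\ge n$. It suffices to prove a similar bound for $I^*$.

The log-ratio and the angle of the two pruned feature vectors form a Markov chain with steps $D(PU_0,PU_\theta)$. At polynomial depth, we may replace these steps by $\tilde\zeta_\theta=D(PU_0,PU_\theta)\mathbf 1_{\mathcal G}$, at a vanishing cost in probability. On $\mathcal G$, we have $\|PU_t\|\ge\|U_t\|/2$ for all $t$. Hence (2) gives $\|\tilde\zeta_\theta\|_q\le C\theta$.

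If $\epsilon\to0$ and $0<\theta\to\theta_*\in[0,\pi]$, then $\operatorname{Im}\tilde\zeta_\theta/\theta\overset{pr}{\to}A_{\theta_*}$. For $\theta_*>0$, this follows from $P\to I$. For $\theta_*=0$, it follows from $P\to I$, (1) and (9). By uniform integrability and compactness, there is $r<1$ such that

$$\mathbf E(\operatorname{Im}\tilde\zeta_\theta)^{1/2}\le r\,\theta^{1/2}$$

for all $\theta$ and all small $\epsilon$. As in (11), the modified chain satisfies $\mathbf E|I_L^*-I_n^*|^{1/2}\le Cr^n$. Letting $\epsilon\to0$ and then $n\to\infty$ gives $I_L^*-I_L\overset{pr}{\to}0$. ∎
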